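# How Lazy Can a Denoiser Be? Tight Denoiser Complexity of Lazy Plug-and-Play in Underdetermined Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lazy-PnP and Lazy-PnP-EQ schemes of Tang, Xu, Mukherjee and Schönlieb call an expensive denoiser only with probability $p$ per iteration. We determine how many calls this can save when the forward operator has a null space and satisfies only a restricted eigenvalue condition, with condition number $\kappa$. Strongly convex theory suggests that $\sqrt\kappa$ calls suffice for every firmly nonexpansive denoiser. We show that the true number, for the best $p$, is $\Theta(\kappa^{3/4}\log(1/\epsilon))$. The deciding quantity is the asymmetry $\omega$ of the denoiser, and we give matching upper and lower bounds for Lazy-PnP for all $p$, $\kappa$ and $\omega$. The optimal calling probability is $\omega$ itself, clipped to $[\kappa^{-1/2},\kappa^{-1/4}]$. Random group transforms that symmetrize the denoiser on average lower the exponent to exactly $2/3$. Periodic calls also lower it to exactly $2/3$, and the two together lower it to $1/2$. The upper bounds hold for nonlinear denoisers in every dimension, and the lower bounds need only four pixels.

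## 1 Introduction

Plug-and-play (PnP) algorithms reconstruct an image by alternating data-fidelity steps with a pretrained denoiser (Venkatakrishnan et al., 2013). In tasks such as superresolution and inpainting, the denoiser accounts for most of the running time. Tang et al. (2022) therefore proposed to skip it at random, using the control variate of ProxSkip (Mishchenko et al., 2022). They call the result Lazy-PnP, or Lazy-PnP-EQ when each call is conjugated by a random transform. They report that 50–80% of the calls can be dropped without slowing convergence. Their recovery analysis does not cover these two schemes.

ProxSkip reduces the number of proximal evaluations from order $\kappa$ to order $\sqrt\kappa$. Lazy-PnP departs from its setting in two ways. The denoiser is not a proximal operator, since its Jacobian is not symmetric. The data fidelity is not strongly convex, since the forward operator has a null space. The first departure alone is harmless, because the ProxSkip proof uses only firm nonexpansiveness. We ask what happens when both are present:

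> Under the restricted eigenvalue condition of Tang et al., how many denoiser calls do the lazy schemes need, and which property of the denoiser decides this number?

### 1.1 Contributions of this work

We make four contributions. The counts below omit the factor $\log(1/\epsilon)$.

- **The denoiser complexity of Lazy-PnP.** For firmly nonexpansive denoisers within Lipschitz distance $\omega$ of a proximal operator, the worst-case number of calls is, up to absolute constants,
$$p\kappa+\frac1p+\min\Big\{\kappa,\ \frac{\sqrt\kappa}{p},\ \frac{\omega^2\kappa}{p}\Big\}.$$
Without a bound on $\omega$, the best choice of $p$ gives $\kappa^{3/4}$.

- **The effect of equivariance and of the calling schedule.** If the group average of the denoiser is a proximal operator, Lazy-PnP-EQ needs $\Theta(\kappa^{2/3})$ calls. Periodic calls give $\Theta(\kappa^{2/3})$ with no symmetry at all, and $\Theta(\sqrt\kappa)$ with symmetry on average.

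- **Skipping can increase the number of calls.** We give an inpainting problem on which ordinary PnP needs $O(\sqrt\kappa)$ calls. Lazy-PnP with the ProxSkip choice $p=\kappa^{-1/2}$ needs $\Omega(\kappa)$ calls on the same problem, although the denoiser is within $\kappa^{-1/4}$ of an orthogonal projection.

- **A repair.** Restarting from averages gives $O(\sqrt\kappa)$ calls for every firmly nonexpansive denoiser.

## 2 Background

### 2.1 Imaging Inverse Problems

We observe $b=Ax^\dagger$, with $A\in\mathbb R^{n\times d}$ and typically $n<d$. Noise is discussed in Section 4.2. Subsampling operators $M_1,\dots,M_m$ partition the measurements, and we set
$$f_i(x)=\frac m{2n}\|M_i(Ax-b)\|^2,\qquad f(x)=\frac1m\sum_{i=1}^m f_i(x)=\frac1{2n}\|Ax-b\|^2 .$$
Recovery guarantees in this setting replace strong convexity by a restricted eigenvalue condition (Oymak et al., 2018). Liu et al. (2021) and Tang et al. (2022) use such conditions for PnP algorithms that denoise at every iteration. The latter bound gives order $\kappa$ calls for convex priors. For nonconvex priors it is a contraction only when $\kappa<2$, where there is little to save.

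### 2.2 Plug-and-Play denoisers

A map $\mathcal D$ is *firmly nonexpansive* if
$$\|\mathcal Dv-\mathcal Dw\|^2\le\langle \mathcal Dv-\mathcal Dw,\,v-w\rangle\quad\text{for all }v,w .$$
Networks can be trained towards this property (Pesquet et al., 2021). A firmly nonexpansive map is the proximal operator of a convex function exactly when it is a gradient field. Common denoisers are not gradient fields (Reehorst and Schniter, 2019).

Let a finite group $\mathcal G$ act by orthogonal matrices $T_g$, and write
$$\mathcal D_g=T_g^{-1}\circ\mathcal D\circ T_g,\qquad \bar{\mathcal D}=\frac1{|\mathcal G|}\sum_{g\in\mathcal G}\mathcal D_g .$$
Equivariant PnP (Terris et al., 2024) uses one random $\mathcal D_g$ per call. Terris et al. prove that $\bar{\mathcal D}$ is symmetric when $\mathcal D$ is linear and $\mathcal G$ contains the shifts and reflections. They also observe that averaging reduces the asymmetry of deep denoisers.

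### 2.3 Skipping proximal operators

Suppose $f$ is strongly convex with condition number $\kappa$. Mishchenko et al. (2022) show that ProxSkip then contracts by $1-\min\{1/\kappa,p^2\}$ per iteration. This amounts to $O(p\kappa+1/p)$ calls per constant-factor reduction of the error.

Later analyses treat merely convex objectives (Condat and Richtárik, 2023), decentralized problems (Guo et al., 2023), and federated methods under an averaged strong convexity assumption (Dai and Yan, 2026). The skipped operator in these works is a proximal operator or a symmetric averaging step. Papoutsellis et al. (2025, 2026) study skipping in imaging experimentally, including with BM3D, and point out that strong convexity rarely holds there.

For Douglas–Rachford splitting with general monotone operators, tight linear rates are known when one of the two operators is strongly monotone (Giselsson, 2017; Ryu et al., 2020). Here neither is. To our knowledge, no earlier work gives a rate for skipping a non-gradient denoiser in an underdetermined problem, or shows that its asymmetry changes the exponent of $\kappa$.

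## 3 Lazy Denoising Framework

We group the iterations into rounds, each ending with one call of the denoiser. The index $k$ therefore counts denoiser calls.

> **Algorithm 1: Lazy denoising, written in rounds**
>
> **Initialize** $x_0,h_0\in\mathbb R^d$, step size $\eta$, and $p\in(0,1]$.
>
> **For** $k=0,1,2,\dots$
>
> 1. Draw a waiting time $N_k$ and a uniform $g\in\mathcal G$.
> 2. From $y=x_k$, take $N_k$ steps $y\leftarrow y-\eta(\nabla f_i(y)-h_k)$, each with a fresh uniform $i$. Call the result $z_{k+1}$.
> 3. Set $x_{k+1}=\mathcal D_g\big(z_{k+1}-\frac\eta p h_k\big)$ and $h_{k+1}=h_k+\frac p\eta(x_{k+1}-z_{k+1})$.

All draws are independent. We consider two schedules.

**Random schedule.** Here $\mathbb P(N_k=j)=p(1-p)^{j-1}$ for $j\ge1$. With the trivial group this is Lazy-PnP, and with a general group it is Lazy-PnP-EQ (Algorithms 2 and 3 of Tang et al., 2022). For $p=1$ and the trivial group it is ordinary PnP-SGD.

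**Periodic schedule.** Here $N_k=1/p$ is an integer. For this schedule we take full gradients, so $m=1$.

The schedule enters our bounds through one number:
$$\chi:=1-\operatorname{Var}(pN_k)=\begin{cases}p&\text{for the random schedule},\\ 1&\text{for the periodic schedule}.\end{cases}$$

## 4 Theoretical Analysis

Throughout, $C$ denotes an absolute constant whose value may change, and $a\lesssim b$ means $a\le Cb$. Proofs are in the Appendix.

### 4.1 General Assumptions

**A.1 (Firm nonexpansiveness)** The denoiser $\mathcal D:\mathbb R^d\to\mathbb R^d$ is firmly nonexpansive.

**A.2 (Interpolation)** $\mathcal D_g(x^\dagger)=x^\dagger$ for all $g\in\mathcal G$.

**A.3 (Restricted Eigenvalue Condition)** All $\mathcal D_g$ take values in a convex set $\mathcal M$, and there are constants $0<\mu_c\le L_s$ with
$$\frac1n\|A(x-x^\dagger)\|^2\ge\mu_c\|x-x^\dagger\|^2\quad(x\in\mathcal M),\qquad \frac mn\|M_iAv\|^2\le L_s\|v\|^2\quad(v\in\mathbb R^d,\ i\le m).$$

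We put $\kappa=L_s/\mu_c$ and use the step size $\eta=1/L_s$, as in the analysis of Tang et al. For the trivial group, convexity of $\mathcal M$ is no restriction, because the range of a firmly nonexpansive map has convex closure (Bauschke and Combettes, 2017).

**A.4 (Asymmetry)** There is a proper closed convex function $\psi$ such that $\bar{\mathcal D}-\operatorname{prox}_\psi$ is $\omega$-Lipschitz.

This last condition only names a parameter. By A.1 it always holds with $\omega=1/2$ and $\operatorname{prox}_\psi=I/2$. For a linear denoiser it holds with $\omega=\frac12\|\bar{\mathcal D}-\bar{\mathcal D}^T\|$.

### 4.2 Estimation error bounds of Lazy-PnP

We measure the error by the ProxSkip potential
$$\Psi_k=\|x_k-x^\dagger\|^2+(\eta/p)^2\|h_k\|^2 .$$
With the initialization $h_0=0$, we have $\Psi_0=\|x_0-x^\dagger\|^2$. Let $\iota=0$ if the group is trivial and $\iota=1$ otherwise, and define
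$$S_\iota=p\kappa+\frac1p+\min\Big\{\kappa,\ \sqrt{\frac{\kappa}{\chi p}},\ \frac{\omega^2\kappa}{p}+\frac{\iota}{\chi p}\Big\}.\tag{1}$$

**Theorem 1 (Upper bound).** *Under A.1–A.4, for either schedule and every initialization,*
$$\mathbb E\Psi_k\le \exp\Big(1-\frac{k}{CS_\iota}\Big)\Psi_0\qquad\text{for all }k\ge0 .$$

The first two terms of (1) are those of the strongly convex theory. The next theorem shows that the third term is necessary.

**Theorem 2 (Lower bound).** *Fix $\kappa\ge2$, $p\in(0,1]$, $\omega\ge0$ and a schedule.*

*(i) There is an instance of A.1–A.4 with $d\le4$, $m=1$, a linear denoiser and the trivial group, and an initialization with $\Psi_0>0$, such that*
$$\mathbb E\Psi_k\ge \frac1C\exp\Big(-\frac{Ck}{S_0}\Big)\Psi_0\qquad\text{for all }k\ge0 .$$

*(ii) For the random schedule, there is such an instance with $|\mathcal G|\le2$ and $\omega=0$, for which the bound holds with $S_0$ replaced by $p\kappa+1/p+\sqrt{\kappa/p}$.*

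The two theorems match for all parameter values for Lazy-PnP. They also match for the periodic schedule, with or without transforms. For Lazy-PnP-EQ they match when $p\ge\kappa^{-1/3}$. For smaller $p$ we do not determine its exact rate, but Theorem 2(ii) shows that such $p$ cannot improve the order of the complexity. The optimal tuning is therefore known in every case.

**Corollary 3 (Optimal laziness).** *Let $\kappa\ge2$, and let $p_\star$ be the point nearest to $\omega$ in the interval below. Consider the number of calls that guarantees $\mathbb E\Psi_k\le\epsilon\Psi_0$ on all instances of A.1–A.4, for $\epsilon$ below an absolute constant. Its minimum over $p$ is*
$$\Theta\big(p_\star\kappa\log(1/\epsilon)\big).$$
*This order is attained at $p\asymp p_\star$, with $O(\kappa\log(1/\epsilon))$ expected gradient steps.*

| Scheme | Interval for $p_\star$ | Calls when $\omega=0$ | Calls for arbitrary $\omega$ |
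|---|---|---|---|
| Lazy-PnP | $[\kappa^{-1/2},\kappa^{-1/4}]$ | $\kappa^{1/2}$ | $\kappa^{3/4}$ |
| Lazy-PnP-EQ | $[\kappa^{-1/3},\kappa^{-1/4}]$ | $\kappa^{2/3}$ | $\kappa^{3/4}$ |
| Periodic, with or without transforms | $[\kappa^{-1/2},\kappa^{-1/3}]$ | $\kappa^{1/2}$ | $\kappa^{2/3}$ |

When transforms are used, the group is part of the instance, and $\omega$ is the asymmetry of the *averaged* denoiser. A symmetrizing group thus moves an arbitrary denoiser from $\kappa^{3/4}$ to $\kappa^{2/3}$, still with one network evaluation per call.

The exponents above $1/2$ belong to the algorithms and can be removed by a small change.

**Proposition 4 (Restart from averages).** *Assume A.1–A.3, and let $K\ge C(p\kappa+1/p)$ with $C$ large enough. For either schedule, the pair $\frac1K\sum_{k=1}^K(x_k,h_k)$ has expected potential at most $\Psi_0/2$. With $p\asymp\kappa^{-1/2}$, restarting from this pair every $K\asymp\sqrt\kappa$ rounds reaches accuracy $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ calls.*

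Restarting from averages is a known device for primal-dual methods in linear programming (Applegate et al., 2023).

**Remark regarding noisy measurements.** Let $b=Ax^\dagger+w$, with $m=1$ and the trivial group. Suppose the restricted eigenvalue condition holds on all of $\mathcal M-\mathcal M$, as in Liu et al. (2021). Then $\frac\eta p\nabla f+\mathcal D^{-1}-I$ is maximally monotone and strongly monotone, so it has a unique zero $x^\star$.

In the variables $x-x^\star$ and $h-\nabla f(x^\star)$, Algorithm 1 is a noiseless instance with denoiser
$$v\mapsto\mathcal D\big(v+x^\star-\tfrac\eta p\nabla f(x^\star)\big)-x^\star .$$
Theorem 1 and Proposition 4 therefore give convergence to $x^\star$ at the same rates. Monotonicity of $\mathcal D^{-1}-I$ gives $\langle\nabla f(x^\star),x^\star-x^\dagger\rangle\le0$. Hence
$$\|x^\star-x^\dagger\|\le\frac1{n\mu_c}\sup_v\,\langle w,Av\rangle ,$$
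where $v$ ranges over the vectors of norm at most one in the cone generated by $\mathcal M-x^\dagger$. This bound does not depend on $p$.

## 5 A Four-Pixel Example

Identify $\mathbb R^4$ with $\mathbb C^2$ and write $x=(x',x'')$. Let $Ax=x''$ and $x^\dagger=0$, so that two of the four pixels are observed. Put $\delta=1/\kappa$. Let $\Pi$ be the orthogonal projection onto the complex line $\mathcal M$ spanned by $(\sqrt{1-\delta},\sqrt\delta)$. For $0<\theta\le1$, define
$$\mathcal D=\zeta\,\Pi,\qquad \zeta=\frac1{1+\mathrm i\theta}.$$
Since $\operatorname{Re}\zeta=|\zeta|^2$, this denoiser is firmly nonexpansive. It satisfies A.2, and A.3 with condition number $\kappa$. Moreover $\|\mathcal D-\Pi\|\le\theta$.

We use two groups. In both cases $\bar{\mathcal D}=\Pi/(1+\tau)$ for a scalar $\tau$.

- For the trivial group, $\tau=\mathrm i\theta$, and A.4 holds with $\omega=\theta$.
- For the group generated by complex conjugation, each call uses $\zeta$ or $\bar\zeta$ at random. Then $\tau=\theta^2$, and A.4 holds with $\omega=0$.

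**Proposition 5.** *Set*
$$\rho=\chi\theta^2+\frac{\delta\,(p+\theta^2)}{|\tau|^2}.$$
*There is an absolute constant $\varepsilon_0>0$ with the following property. If $p\le\varepsilon_0|\tau|$ and $\rho\le\varepsilon_0p$, then Algorithm 1 started at $x_0=(1,0)$, $h_0=0$ satisfies*
$$\mathbb E\|x_k\|^2\ge C^{-1}e^{-C\rho k}\qquad\text{for all }k\ge0 .$$
*For the trivial group, also $\mathbb E\|x_k\|\ge C^{-1}e^{-C(\rho+\theta^4)k}$.*

Take the trivial group, $\theta=\kappa^{-1/4}$ and $\kappa$ large. Ordinary PnP gives $\|x_k\|^2\le(1+\theta^2)^{-k}$, so it needs $O(\sqrt\kappa\log(1/\epsilon))$ calls. Lazy-PnP with $p=\kappa^{-1/2}$ has $\rho=3/\kappa$, so it needs $\Omega(\kappa\log(1/\epsilon))$ calls. This holds for the expected image error itself, from the standard initialization.

The terms of $\rho$ have an informal explanation. The variable $h$ accumulates data residuals over about $1/p$ calls, and this accumulation is the source of the acceleration. The denoiser rotates the error by about $\theta$ per call. When $\theta\gg p$, the accumulated residuals largely cancel, and their contribution to the rate falls to $p\delta/\theta^2$.

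The denoiser also removes a fraction $\theta^2$ of the squared error at each call. The variance of the waiting time returns all but $\chi\theta^2$ of this gain. Balancing the two effects gives the middle entry of the minimum in (1).

## 6 Conclusion

In underdetermined problems, the number of calls that laziness can save depends on the asymmetry of the denoiser. We determined this dependence up to absolute constants for Lazy-PnP, and found the optimal complexity of its equivariant and periodic versions. The strongly convex theory does not see the effect, and its tuning can be slower than not skipping at all. Our results concern firmly nonexpansive denoisers and the step size $1/L_s$. Expansive denoisers remain open, as does the exact rate of Lazy-PnP-EQ for $p<\kappa^{-1/3}$.

## 7 Appendix

Translate so that $x^\dagger=0$. Then every $\mathcal D_g$ is firmly nonexpansive, fixes $0$, and takes values in the convex set $\mathcal M\ni0$. Put $\bar p=1-p$ and
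$$B_i=\eta\nabla^2f_i,\qquad B=\frac1m\sum_iB_i,\qquad \|x\|_B^2=\langle x,Bx\rangle .$$
By A.3, $0\preceq B_i\preceq I$, and $\|x\|^2\le\kappa\|x\|_B^2$ on $\mathcal M$.

With $u_k=\frac\eta ph_k$, round $k$ reads
$$y_0=x_k,\qquad y_{j+1}=(I-B_{i_j})y_j+pu_k,\qquad z_{k+1}=y_{N_k},$$
$$v_{k+1}=z_{k+1}-u_k,\qquad x_{k+1}=\mathcal D_g(v_{k+1}),\qquad u_{k+1}=x_{k+1}-v_{k+1}.\tag{2}$$
The potential is $\Psi_k=\|x_k\|^2+\|u_k\|^2$.

### 7.1 Proof of Theorem 1

We bound $\sum_k\mathbb E\Psi_k$ and deduce exponential decay, in the manner of Datko (1970). Identity (3) below is the variance identity of Mishchenko et al. (2022). Testing a subgradient inequality against an average of past iterates, as in Step 4, is the idea behind the multipliers of Zames and Falb (1968); see also Shamir and Zhang (2013).

**Lemma 6 (One round).** *Start a round at a fixed pair $(x,u)$. Let $z$ be the result of its gradient steps, and put $v=z-u$. The quadratic form*
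$$Q=Q(x,u):=\|x\|^2+\|u\|^2-\mathbb E\|v\|^2$$
*satisfies:*

- *(a) $p\|u\|^2+\|x\|_B^2+p^{-1}\mathbb E\|z\|_B^2+\chi\,\mathbb E\|z-x\|^2\lesssim Q$;*
- *(b) $|\mathbb E\langle x-v,c\rangle|\le3\sqrt{Q/p}\,\|c\|_B$ for every fixed $c$;*
- *(c) $Q(\xi,\xi)\ge\chi\|\xi\|^2$ for every $\xi$.*

*Proof for the random schedule.* Define $y_j$ for all $j\ge0$, independently of the waiting time $N$, and put $w_j=(I-B_{i_j})y_j$. Then $y_{j+1}=w_j+pu$ and $v=w_{N-1}-\bar pu$. The $y_j$ grow at most linearly, so all series below converge. For any $c$,
$$p\|w_j-\bar pu-c\|^2+\bar p\|y_{j+1}-c\|^2=\|w_j-c\|^2+p\bar p\|u\|^2.\tag{3}$$
Since $B_i^2\preceq B_i$, we also have
$$\mathbb E\|w_j-c\|^2\le\mathbb E\|y_j-c\|^2-\mathbb E\|y_j-c\|_B^2+\|c\|_B^2 .$$
Multiply (3) by $\bar p^{\,j}$, take expectations and sum. This gives
$$\mathbb E\|v-c\|^2\le\|x-c\|^2+\bar p\|u\|^2-\sum_{j\ge0}\bar p^{\,j}\,\mathbb E\|y_j-c\|_B^2+p^{-1}\|c\|_B^2.\tag{4}$$
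In particular $2\mathbb E\langle x-v,c\rangle\le Q+p^{-1}\|c\|_B^2$. Optimizing over scalar multiples of $c$ proves (b).

Taking $c=0$ in (4) gives
$$Q\ge p\|u\|^2+\sum_{j\ge0}\bar p^{\,j}\,\mathbb E\|y_j\|_B^2 .$$
This proves (c) and bounds the first two terms of (a). It also shows that the increments $d_j=y_{j+1}-y_j=pu-B_{i_j}y_j$ satisfy $\sum_j\bar p^{\,j}\,\mathbb E\|d_j\|^2\le2Q$. Hence
$$p^{-1}\mathbb E\|z\|_B^2=\sum_j\bar p^{\,j}\,\mathbb E\|y_j+d_j\|_B^2\le6Q .$$
Finally, arguing as in Hardy's inequality,
$$\begin{aligned}\mathbb E\|z-x\|^2&=\sum_j\bar p^{\,j}\,\mathbb E\big(\|y_{j+1}-x\|^2-\|y_j-x\|^2\big)\\&\le2\sum_j\bar p^{\,j}\,\mathbb E\big(\|d_j\|\,\|y_{j+1}-x\|\big)\le2\sqrt{2Q}\,\sqrt{p^{-1}\mathbb E\|z-x\|^2}.\end{aligned}$$
Thus $p\,\mathbb E\|z-x\|^2\le8Q$.

*Proof for the periodic schedule.* Diagonalize $B$ and consider one coordinate, with eigenvalue $t\in[0,1]$. With $N=1/p$, put
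$$a=Nt,\qquad e=(1-t)^N,\qquad \varphi=\frac1N\sum_{j<N}(1-t)^j,\qquad \sigma=1-\frac e\varphi .$$
Then $z=ex+\varphi u$ and $a\varphi=1-e$. Since $e\le\varphi\le1$, we have $0\le\sigma\le1-e\le\min\{1,a\}$, and so $\sigma^2\le a$.

Writing $s=z-x$, we obtain
$$u=az+(1-\sigma)s,\qquad x-v=az-\sigma s,\qquad Q=s^2-2\sigma sz+2az^2 .$$
Completing the square in two ways gives $Q\ge az^2$ and $Q\ge s^2/2$. Since $pa=t\le1$, it follows that $pu^2\le6Q$ and $tx^2\le6Q$. Summing over coordinates proves (a).

Next, $|x-v|\le\sqrt a\,(\sqrt a\,|z|+|s|)\le3\sqrt{aQ}$, and Cauchy–Schwarz over the coordinates gives (b). If $x=u=\xi$, then $|v|=|e+\varphi-1|\,|\xi|\le|\xi|$, which gives (c). ∎

**Step 1: summable quantities.** For a random sequence $(a_k)$, write $[\![a]\!]^2=\sum_{k\ge1}\mathbb E\|a_k\|^2$, and define $[\![a]\!]_B$ in the same way. Set
$$Q_k=Q(x_k,u_k),\qquad \Gamma_k=\langle v_k-x_k,x_k\rangle,\qquad \xi_k=x_k-\bar{\mathcal D}(v_k).$$
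Firm nonexpansiveness gives $\Gamma_k\ge0$. The $\xi_k$ are martingale differences, and they vanish for the trivial group.

By (2), $\mathbb E\Psi_{k+1}=\mathbb E\Psi_k-\mathbb EQ_k-2\mathbb E\Gamma_{k+1}$. So $\mathbb E\Psi_k$ is nonincreasing, and
$$\sum_{k\ge0}\mathbb EQ_k+2\sum_{k\ge1}\mathbb E\Gamma_k\le\Psi_0.\tag{5}$$
Lemma 6(a) now gives
$$[\![u]\!]^2\lesssim\frac{\Psi_0}p,\qquad[\![x]\!]_B^2\lesssim\Psi_0,\qquad[\![z]\!]_B^2\lesssim p\Psi_0,\qquad\sum_{k\ge0}\mathbb E\|z_{k+1}-x_k\|^2\lesssim\frac{\Psi_0}\chi.\tag{6}$$
Given $v_k$, the pair $(x_k,u_k)$ equals its conditional mean plus $(\xi_k,\xi_k)$. Since $Q$ is a nonnegative quadratic form, Lemma 6(c) gives $\mathbb EQ_k\ge\chi\mathbb E\|\xi_k\|^2$. Therefore
$$[\![\xi]\!]^2\le\iota\,\Psi_0/\chi.\tag{7}$$
Let $\Sigma=\sum_{k\ge1}\mathbb E\Psi_k$. Since $x_k\in\mathcal M$ for $k\ge1$, (6) yields the first of our three bounds:
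$$\Sigma\lesssim(\kappa+1/p)\Psi_0.\tag{8}$$
In particular, all the sums below are finite.

**Step 2: moving averages are small.** Fix $\beta\in[p,1]$. For a sequence $(a_k)_{k\ge1}$, define
$$\hat a_0=0,\qquad\hat a_{k+1}=(1-\beta)\hat a_k+\beta a_{k+1}.$$
By Jensen's inequality, this operation increases neither $[\![\cdot]\!]$ nor $[\![\cdot]\!]_B$.

By (2), $x_k=z_k+u_k-u_{k-1}$. Summation by parts gives
$$\hat x_k=\hat z_k+\beta\big(u_k-\hat u_{k-1}-(1-\beta)^{k-1}u_0\big),\qquad k\ge1 .$$
Each $\hat x_k$ is a convex combination of $0,x_1,\dots,x_k$, so it lies in $\mathcal M$. Using (6) and $\beta\ge p$, we find
$$\kappa^{-1}[\![\hat x]\!]^2\le[\![\hat x]\!]_B^2\lesssim\Big(p+\frac{\beta^2}p+\beta\Big)\Psi_0\lesssim\frac{\beta^2}p\Psi_0.\tag{9}$$

To pass from $\hat x$ to $x$, we use the identity
$$\langle x_{k+1},\hat x_{k+1}\rangle-\langle x_k,\hat x_k\rangle=\beta\|x_{k+1}\|^2-\beta\langle x_{k+1},\hat x_k\rangle-\langle x_k-x_{k+1},\hat x_k\rangle .$$
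Take expectations and sum over $k\ge0$. The left side telescopes to zero. With
$$J:=\sum_{k\ge1}\mathbb E\langle x_k-x_{k+1},\hat x_k\rangle,$$
we obtain $[\![x]\!]^2\le[\![\hat x]\!]^2+2J/\beta$. Hence
$$\Sigma\le C\,\frac{1+\kappa\beta^2}p\,\Psi_0+\frac{2J}\beta.\tag{10}$$
It remains to estimate $J$, which we do in two ways.

**Step 3: an estimate without symmetry.** For $k\ge1$ we have $v_{k+1}-v_k=z_{k+1}-x_k$. Since $\bar{\mathcal D}$ is nonexpansive,
$$\|x_{k+1}-x_k\|\le\|z_{k+1}-x_k\|+\|\xi_k\|+\|\xi_{k+1}\| .$$
By (6) and (7), $\sum_{k\ge1}\mathbb E\|x_{k+1}-x_k\|^2\lesssim\Psi_0/\chi$. Cauchy–Schwarz and (9) then give $J\lesssim\beta\sqrt{\kappa/(\chi p)}\,\Psi_0$. Taking $\beta=p$ in (10), we obtain
$$\Sigma\lesssim\Big(p\kappa+\frac1p+\sqrt{\frac\kappa{\chi p}}\Big)\Psi_0.\tag{11}$$

**Step 4: an estimate using A.4.** Translating the argument or the value of a proximal operator gives another proximal operator. We may therefore assume that $\operatorname{prox}_\psi(0)=0$ and $\psi\ge\psi(0)=0$. Put
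$$q_k=\operatorname{prox}_\psi(v_k),\qquad e_k=\bar{\mathcal D}(v_k)-q_k,\qquad r_k=v_k-\bar{\mathcal D}(v_k).$$
Then $\|q_k\|\le\|v_k\|$, $\|r_k\|\le\|v_k\|$ and $\|e_k\|\le\omega\|v_k\|$. Also $[\![v]\!]^2\le2\Sigma$. Since $r_k=-\mathbb E[u_k\mid v_k]$, we have $[\![r]\!]\le[\![u]\!]$.

Write $x_k-x_{k+1}=(x_k-v_{k+1})+r_{k+1}-\xi_{k+1}$. The last term contributes zero to $J$. By Lemma 6(b), applied conditionally with $c=\hat x_k$, and by (5) and (9), the first term contributes at most
$$3\sqrt{\Psi_0/p}\;[\![\hat x]\!]_B\lesssim\beta\Psi_0/p .$$

For the middle term, we have $\hat x=\hat q+\hat e+\hat\xi$ and $r_{k+1}+e_{k+1}\in\partial\psi(q_{k+1})$. The subgradient inequality gives
$$\langle r_{k+1}+e_{k+1},\hat q_k\rangle\le\langle r_{k+1}+e_{k+1},q_{k+1}\rangle+\psi(\hat q_k)-\psi(q_{k+1}).$$
Substituting $q_{k+1}=\bar{\mathcal D}(v_{k+1})-e_{k+1}$ in the pairing with $r_{k+1}$, we obtain
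$$\begin{aligned}\langle r_{k+1},\hat x_k\rangle\le{}&\big[\psi(\hat q_k)-\psi(q_{k+1})\big]+\langle r_{k+1},\bar{\mathcal D}(v_{k+1})\rangle+\langle r_{k+1},\hat\xi_k\rangle\\&+\big[\langle r_{k+1},\hat e_k-e_{k+1}\rangle+\langle e_{k+1},q_{k+1}-\hat q_k\rangle\big].\end{aligned}$$
We take expectations, sum over $k\ge0$, and bound the four terms in turn.

1. Convexity and $\psi(0)=0$ give $\sum_k\psi(\hat q_k)\le\sum_k\psi(q_k)$. These sums have finite expectation, because $0\le\psi(q_k)\le\langle v_k-q_k,q_k\rangle\le\|v_k\|^2$. So the first term contributes at most $0$.
2. We have $\mathbb E\langle r_k,\bar{\mathcal D}(v_k)\rangle=\mathbb E\Gamma_k+\mathbb E\|\xi_k\|^2$. By (5), the second term contributes at most $\Psi_0/2+[\![\xi]\!]^2$.
3. Orthogonality of the $\xi_k$ gives $[\![\hat\xi]\!]^2\le\beta[\![\xi]\!]^2$. So the third term contributes at most $\beta[\![u]\!]^2+[\![\xi]\!]^2$.
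4. By Cauchy–Schwarz, the fourth term contributes at most $4\omega[\![v]\!]^2\le8\omega\Sigma$.

Altogether $J\le C\beta\Psi_0/p+2[\![\xi]\!]^2+8\omega\Sigma$. By (7) and (10),
$$\Sigma\le C\Big(\frac{1+\kappa\beta^2}p+\frac\iota{\chi p}\Big)\Psi_0+\frac{16\omega}\beta\,\Sigma .$$
If $\omega\le1/32$, choose $\beta=\max\{p,32\omega\}$ and absorb the last term into the left side. This gives
$$\Sigma\lesssim\Big(p\kappa+\frac1p+\frac{\omega^2\kappa}p+\frac\iota{\chi p}\Big)\Psi_0.\tag{12}$$
If $\omega>1/32$, then (12) follows from (8).

**Step 5: exponential decay.** By (8), (11) and (12), $\Sigma\le CS_\iota\Psi_0$. Since $\mathbb E\Psi_k$ is nonincreasing, $\mathbb E\Psi_K\le\Sigma/K\le\Psi_0/3$ for $K=\lceil3CS_\iota\rceil$. This holds from every initial pair. The Markov property then gives $\mathbb E\Psi_k\le3^{-\lfloor k/K\rfloor}\Psi_0$, which proves the theorem. ∎

### 7.2 Proof of Proposition 5

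We have $|\tau|\le\theta\le1$ and $\operatorname{Re}\tau\ge0$. The hypotheses imply
$$\delta\le\rho\le\varepsilon_0p,\qquad \delta\le\varepsilon_0|\tau|^2 .$$
We take $\varepsilon_0$ small enough wherever needed.

**The recursion.** For $k\ge1$, write $v,x,u$ for $v_k,x_k,u_k$, and $v_+$ for $v_{k+1}$. Let $\mathbb E_v$ denote expectation given $v$, and put $\lambda=pN_k$. Since $B=\operatorname{diag}(0,1)$, (2) becomes
$$v_+'=x'+(\lambda-1)u'=v'+\lambda u',\qquad v_+''=-\bar p\,u''=\bar p\,(v''-x'').\tag{13}$$
Because $\operatorname{Re}\zeta=|\zeta|^2$, the vectors $x$ and $u$ are orthogonal in $\mathbb R^4$. So $\|x\|^2+\|u\|^2=\|v\|^2$. Using $\mathbb E\lambda=1$ and $\operatorname{Var}\lambda=1-\chi$, we obtain the exact identity
$$\mathbb E_v\|v_+\|^2=\|v\|^2-\mathbb E_v\big[\chi|u'|^2+|x''|^2+(1-\bar p^2)|u''|^2\big].\tag{14}$$
The first coordinate of $v-\Pi v$ has modulus at most $\sqrt\delta\,\|v\|$, and $|\zeta-1|\le\theta$. Therefore
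$$|x''|\le\sqrt\delta\,\|v\|,\qquad|u'|\le(\theta+\sqrt\delta)\|v\|\le2\theta\|v\|.\tag{15}$$

**A rapidly decaying coordinate.** On the disc $|\gamma|\le2\delta/|\tau|$, consider
$$\Delta(\gamma)=1+\tau-\frac{1-\delta}{\bar p(1-\gamma)} .$$
There $|\Delta(\gamma)-\tau|\le C(p+\delta+|\gamma|)\le|\tau|/2$. So $\gamma\mapsto\delta/\Delta(\gamma)$ maps the disc continuously into itself, and it has a fixed point $\gamma$ by Brouwer's theorem. For this $\gamma$, write $\Delta=\Delta(\gamma)$ and set
$$\nu=\bar p\Big(1-\frac\delta\Delta\Big),\qquad \ell=\frac{\bar p\sqrt{\delta(1-\delta)}}{\nu\Delta},\qquad Y(v)=v''-\ell v' .$$
Then $\Delta=1+\tau-(1-\delta)/\nu$. Moreover $|\Delta|\ge|\tau|/2$ and $|\ell|\le4\sqrt\delta/|\tau|\le4\sqrt{\varepsilon_0}$.

These definitions give $\bar p\sqrt\delta+\ell\sqrt{1-\delta}=(1+\tau)\,\bar p\sqrt\delta/\Delta$. Since $\mathbb E_vx=\Pi v/(1+\tau)$, (13) yields
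$$\mathbb E_vY(v_+)=\bar pv''-\frac{\bar p\sqrt\delta}\Delta\big(\sqrt{1-\delta}\,v'+\sqrt\delta\,v''\big)=\nu\,Y(v).$$

We claim that $|\nu|^2\le1-p$. This is clear if $|\nu|\le\bar p$. Otherwise $\operatorname{Re}\Delta\ge1-1/\bar p\ge-2p$, and
$$|\nu|^2=\bar p^2\Big(1+\frac{\delta(\delta-2\operatorname{Re}\Delta)}{|\Delta|^2}\Big)\le\bar p^2(1+20\varepsilon_0p)\le1-p .$$

By (13), (15) and $\mathbb E\lambda^2\le2$, the conditional variance of $Y(v_+)$ is at most $C(\delta+|\ell|^2\theta^2)\|v\|^2\le C\rho\|v\|^2$. Hence
$$\mathbb E_v|Y(v_+)|^2\le(1-p)|Y(v)|^2+C\rho\|v\|^2.\tag{16}$$

**A slowly decaying quadratic form.** We have $|u''|\le|Y(v)|+(|\ell|+\sqrt\delta)\|v\|$. Inserting this and (15) into (14) gives
$$\mathbb E_v\|v_+\|^2\ge(1-C\rho)\|v\|^2-4p\,|Y(v)|^2.\tag{17}$$
Let $W(v)=\|v\|^2-8|Y(v)|^2$. By (16) and (17), for an absolute constant $C_1$,
$$\mathbb E_vW(v_+)\ge(1-C_1\rho)\|v\|^2-8\Big(1-\frac p2\Big)|Y(v)|^2\ge(1-C_1\rho)\,W(v).$$
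The last inequality uses $C_1\rho\le p/2$.

The initialization gives $v_1=(1,0)$, so $W(v_1)=1-8|\ell|^2\ge1/2$. Thus $\mathbb EW(v_k)\ge\frac12(1-C_1\rho)^{k-1}$.

If $W(v)>0$, then $|v''|\le(8^{-1/2}+|\ell|)\|v\|\le\|v\|/2$. As $\delta$ is small, this implies $\|\Pi v\|\ge\|v\|/2$. Since $|\zeta|^2\ge1/2$, we conclude that $\|x\|^2\ge W(v)/8$ for every $v$. This proves the first assertion.

**The first moment.** Let the group be trivial. By (13),
$$\|v_+\|^2=|x'|^2+2(\lambda-1)\operatorname{Re}(\overline{x'}u')+(\lambda-1)^2|u'|^2+\bar p^2|u''|^2 .$$
Orthogonality of $x$ and $u$ gives $|\operatorname{Re}(\overline{x'}u')|=|\operatorname{Re}(\overline{x''}u'')|\le\sqrt\delta\,\|v\|^2$. Since $\mathbb E\lambda^4\le24$, the conditional variance of $\|v_+\|^2$ is at most $C(\delta+\theta^4)\|v\|^4$. Its conditional mean is at most $\|v\|^2$, so
$$\mathbb E\|x_k\|^4\le\mathbb E\|v_k\|^4\le e^{C(\rho+\theta^4)k}.$$
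Hölder's inequality gives $\mathbb E\|x_k\|\ge(\mathbb E\|x_k\|^2)^{3/2}(\mathbb E\|x_k\|^4)^{-1/2}$, which finishes the proof. ∎

### 7.3 Proof of Theorem 2

Two elementary instances, both with $\omega=0$, account for the first two terms of (1).

- Take $\mathcal D=I$, $B=\operatorname{diag}(1/\kappa,1)$, $x_0=(1,0)$ and $u_0=0$. Then $u_k=0$ for all $k$. Jensen's inequality gives $\mathbb E\Psi_k\ge(1-1/\kappa)^{2k/p}\ge e^{-4k/(p\kappa)}$.
- For $p\le1/2$, take $\mathcal D=0$, $B=1$, $x_0=0$ and $u_0=1$. Then $\Psi_k=\bar p^{\,2k}\ge e^{-4pk}$. For $p>1/2$ this instance is not needed, since $1/p\le2p\kappa$.

In part (i), let $R$ be the minimum in (1) with $\iota=0$. In part (ii), let $R=\sqrt{\kappa/p}$. By the two instances above, we may assume that
$$R\ge\Lambda\,(p\kappa+1/p)\tag{18}$$
for a large absolute constant $\Lambda$. It then suffices to apply Proposition 5 with $\rho\le3/R$. The hypothesis $\rho\le\varepsilon_0p$ follows from this bound and (18), so it remains to check $\rho\le3/R$, $\theta\le1$ and $p\le\varepsilon_0|\tau|$.

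**(i)** Use the trivial group and $\theta^2=pR/\kappa$. The three entries of the minimum give, respectively,
$$\theta^2\le p\le1,\qquad\chi\theta^2\le1/R,\qquad\theta\le\omega .$$
So A.4 holds, and
$$\rho=\chi\theta^2+\frac1R+\frac1\kappa\le\frac3R .$$
By (18), $|\tau|^2=\theta^2\ge\Lambda p^2$.

**(ii)** Use the conjugation group and $\tau=\theta^2=(p\kappa)^{-1/2}$. By (18), $\Lambda p\le\tau\le1/\Lambda$. Hence
$$\rho\le p\tau+\frac2{\kappa\tau}=\frac3R .$$

In both cases Proposition 5 applies once $\Lambda$ is large enough. ∎

### 7.4 Proof of Corollary 3

At $p=p_\star$, the left endpoint of the interval ensures that $1/p$ and $\iota/(\chi p)$ are at most $p\kappa$. If $\omega\le p_\star$, then also $\omega^2\kappa/p\le p\kappa$. Otherwise $p_\star$ is the right endpoint, where $\sqrt{\kappa/(\chi p)}=p\kappa$. In both cases $S_\iota\lesssim p_\star\kappa$, and Theorem 1 gives the upper bound. Rounding $1/p_\star$ to an integer changes only the constants. Each round takes $1/p$ gradient steps on average, which gives the gradient count.

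For the lower bound we use Theorem 2. If $p\ge p_\star$, the term $p\kappa$ suffices. The other terms of Theorem 2 are nonincreasing in $p$. For $p<p_\star$ it is therefore enough to show that one of them is at least $p_\star\kappa$ when evaluated at $p_\star$.

If $p_\star$ is the left endpoint, this term is $1/p$, or $\sqrt{\kappa/p}$ for Lazy-PnP-EQ. Otherwise $p_\star$ is at most $\omega$ and at most the right endpoint. Then every entry of the minimum in $S_0$ is at least $p_\star\kappa$. ∎

### 7.5 Proof of Proposition 4

Let $\tilde x,\tilde u,\tilde z$ denote the averages over $k=1,\dots,K$. By (2), $\tilde x=\tilde z+(u_K-u_0)/K$. By convexity, $\tilde x\in\mathcal M$. Jensen's inequality, (6) and $\mathbb E\Psi_K\le\Psi_0$ give
$$\mathbb E\big(\|\tilde x\|^2+\|\tilde u\|^2\big)\le\kappa\,\mathbb E\|\tilde x\|_B^2+\mathbb E\|\tilde u\|^2\lesssim\Big(\frac{p\kappa}K+\frac\kappa{K^2}+\frac1{pK}\Big)\Psi_0 .$$
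Since $p\kappa+1/p\ge2\sqrt\kappa$, the expected potential is at most $\Psi_0/2$ when $K\ge C(p\kappa+1/p)$. Applying this at each restart proves the second assertion. ∎

## References

- D. Applegate, O. Hinder, H. Lu and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Mathematical Programming*, 2023.
- H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition. Springer, 2017.
- L. Condat and P. Richtárik. RandProx: Primal-dual optimization algorithms with randomized proximal updates. *ICLR*, 2023.
- S. Dai and M. Yan. Federated optimization under averaged strong convexity assumption. arXiv:2611.39302, 2026.
- R. Datko. Extending a theorem of A. M. Liapunov to Hilbert space. *Journal of Mathematical Analysis and Applications*, 1970.
- P. Giselsson. Tight global linear convergence rate bounds for Douglas–Rachford splitting. *Journal of Fixed Point Theory and Applications*, 2017.
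- L. Guo, S. A. Alghunaim, K. Yuan, L. Condat and J. Cao. Achieving linear speedup with ProxSkip in distributed stochastic optimization. arXiv:2310.07983, 2023.
- J. Liu, M. S. Asif, B. Wohlberg and U. S. Kamilov. Recovery analysis for plug-and-play priors using the restricted eigenvalue condition. *NeurIPS*, 2021.
- K. Mishchenko, G. Malinovsky, S. Stich and P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*, 2022.
- S. Oymak, B. Recht and M. Soltanolkotabi. Sharp time–data tradeoffs for linear inverse problems. *IEEE Transactions on Information Theory*, 2018.
- E. Papoutsellis, Z. Kereta and K. Papafitsoros. Why do we regularise in every iteration for imaging inverse problems? *SSVM*, 2025.
- E. Papoutsellis, Z. Kereta and K. Papafitsoros. Split, skip and play: Variance-reduced ProxSkip for tomography reconstruction is extremely fast. arXiv:2602.09527, 2026.
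- J.-C. Pesquet, A. Repetti, M. Terris and Y. Wiaux. Learning maximally monotone operators for image recovery. *SIAM Journal on Imaging Sciences*, 2021.
- E. T. Reehorst and P. Schniter. Regularization by denoising: Clarifications and new interpretations. *IEEE Transactions on Computational Imaging*, 2019.
- E. K. Ryu, A. B. Taylor, C. Bergeling and P. Giselsson. Operator splitting performance estimation: Tight contraction factors and optimal parameter selection. *SIAM Journal on Optimization*, 2020.
- O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.
- J. Tang, G. Xu, S. Mukherjee and C.-B. Schönlieb. Practical operator sketching framework for accelerating iterative data-driven solutions in inverse problems. arXiv:2208.14784, 2022 (revised version).
- M. Terris, T. Moreau, N. Pustelnik and J. Tachella. Equivariant plug-and-play image reconstruction. *CVPR*, 2024.
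- S. V. Venkatakrishnan, C. A. Bouman and B. Wohlberg. Plug-and-play priors for model based reconstruction. *IEEE GlobalSIP*, 2013.
- G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 1968.
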